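# The Pick-and-Veto Approach to Rank Guarantees for a Sequence of Collective Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents repeatedly chooses one of $m$ candidates, and in every round each agent ranks the candidates. A *rank guarantee* promises every agent, for every $k$, a long-run fraction of rounds in which one of her top $k$ candidates wins. It thus applies to all scoring rules at once, and proportionality is one example. We ask which rank guarantees can be attained. The one-round version of this question is due to Bogomolnaia, Holzman and Moulin, who constructed guarantees from simple protocols in which the agents take turns picking or vetoing candidates. For $n\ge3$ agents, they classified the best guarantees only for $m\le 2n$, with some exceptions. We show that, for all $n\ge3$ and all $m$, every rank guarantee that is attainable for $n+O(\log m/\log\log m)$ agents, even offline, is dominated by a mixture of the pick-and-veto guarantees for $n$ agents. This number of additional agents has the best possible order when $m\ge n^3$. Consequently, when the number of agents grows faster than $\log m/\log\log m$, a randomized pick-and-veto procedure gives every agent, in expectation, a $1-o(1)$ fraction of any attainable rank guarantee.

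## 1 Introduction

Consider a reading group that selects a book every month. The members can rank the proposed books, but they value positions in a ranking differently. One member enjoys only her first choice, while another mainly wants to avoid the bottom of her list. Letting the members choose in turn suits the first, and letting each member strike out a few books suits the second. Before adopting a mechanism, the group would like to know which promises it can make to all of its members, whatever their future rankings are.

Kahana and Hazon [11] study one such promise, proportionality, mainly for the Borda scoring rule. They show that the online leximin mechanism gives each of the $n$ agents a $1/n$ fraction of her ideal Borda utility, up to one point. Their proof lets every agent exclude some of her worst candidates, and they leave general scoring rules for future work. However, a $1/n$ fraction is often much less than what is possible, and excluding candidates is only one way to obtain a promise.

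In this paper, we study all the promises that hold for every scoring rule simultaneously. Such a promise is a distribution over the ranks, which we call a *rank guarantee*. A rank guarantee can be attained over a long sequence of decisions exactly when it can be met by a lottery in a single round. This leads to a problem of Bogomolnaia, Holzman and Moulin [5], who built guarantees from protocols with two kinds of phases. In a pick phase, every agent adds a candidate to a shortlist. In a veto phase, every agent discards a candidate. The winner is drawn uniformly from the shortlist. For three or more agents, they show that these protocols yield all the best guarantees in most cases with $m\le2n$. They also show that other guarantees can exist, and they leave the general case open.

We prove that, for any number of candidates, the advantage of an arbitrary mechanism over these protocols is worth only a few agents. Let $r^*(n,m)$ be the least $r\ge0$ such that every rank guarantee that is attainable for $n+r$ agents is dominated by a mixture of the pick-and-veto guarantees for $n$ agents. We make three contributions.

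1. For all $n\ge3$, we show that $r^*(n,m)=O(\log m/\log\log m)$, with a constant that does not depend on $n$ (Theorems 3 and 4).
2. We prove a matching lower bound for $n\ge3$ and $m\ge n^3$ (Theorem 8).
3. For $N$ agents, where $N$ exceeds a sufficiently large multiple of $\log m/\log\log m$, we determine the value of the best rank guarantee under any non-negative scoring rule within a factor of $1-O(\log m/(N\log\log m))$ (Corollary 7).

These results concern rank guarantees. They do not bound mechanisms that are tailored to one known scoring rule shared by all the agents. Table 1 compares our results with the previous ones. The longer proofs appear in the appendices.

| Range | $r^*(n,m)$ | Source |
|---|---|---|
| $n=2$, or $m\le n$ | $0$ | [5] |
| $3\le n<m\le2n$, except $m=2n-1$ and $(n,m)=(4,8),(5,10)$ | $0$ | [5] |
| $n\ge3$, any $m$ | $O(\log m/\log\log m)$ | Theorems 3, 4 |
| $n\ge3$, $m\ge n^3$ | $\Theta(\log m/\log\log m)$ | Theorems 3, 4, 8 |

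*Table 1: The number of additional agents after which picks and vetoes dominate every attainable rank guarantee. Asymptotics are as $m\to\infty$.*

## 2 Related Works

Conitzer, Freeman and Shah [6] introduce fair public decision making, with relaxations of proportionality in the offline setting. Freeman, Zahedi and Conitzer [8] study Nash welfare in the online setting. Kahana and Hazon [11] show that the relaxations cannot be satisfied by deterministic online mechanisms in general, but can be satisfied with Borda valuations. Du and Sun [7] give bounds on approximate online proportionality for private goods. In voting, Lackner [12] studies sequences of approval elections, and Hazon, Schmerler and Teh [10] study the representation of groups in sequences of ranked elections. These works fix a fairness requirement or objective, whereas we study the whole set of individual ordinal requirements that can be met.

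The closest work is that of Bogomolnaia, Holzman and Moulin [5]. The one-round notion of a guarantee, the test in Lemma 1(b), and the guarantees of Section 4 (which they call canonical) are theirs. Their protocols combine random dictatorship [9] with voting by veto [13, 14]. For general $m$, they construct a large set of maximal guarantees. We prove a converse, up to the additional agents. Their test asks for rearrangements of vectors that have a constant sum, as in the theory of joint mixability [15].

Our proofs borrow three ideas from other areas. We prove convexity of a value function through its convex envelope, as do Alvarez, Lasry and Lions [3]. We follow the singularities of this function, in the spirit of Albano and Cannarsa [1]. Finally, we use Hadamard matrices to encode large numbers with few sets, an idea that goes back at least to Alon and Vu [2]. We prove all the versions that we need.

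## 3 Definitions

There are $n$ agents, $m\ge2$ candidates and $T$ rounds. A *profile* consists of a strict ranking of the candidates for every agent. Rank $1$ is the worst, and rank $m$ is the best. Every round has a profile, and a mechanism chooses one winner per round. An *offline* mechanism sees all the profiles in advance. An *online* mechanism sees only the profiles up to the current round.

A *scoring rule* is a non-decreasing vector $s\in\mathbb R^m$. A *rank guarantee* is a probability vector $\lambda\in\mathbb R^m$. Let $\mathrm{top}_k(\lambda)=\lambda_{m-k+1}+\dots+\lambda_m$. We say that $\mu$ *dominates* $\lambda$ if $\mathrm{top}_k(\mu)\ge\mathrm{top}_k(\lambda)$ for all $k$. Equivalently, $\mu\cdot s\ge\lambda\cdot s$ for every scoring rule $s$.

**Definition 3.1.** A mechanism *guarantees $\lambda$ with error $\beta(T)$* if, in every instance with $T$ rounds, for every agent $i$ and every $k$, the winner is among the top $k$ candidates of $i$ in at least $T\cdot\mathrm{top}_k(\lambda)-\beta(T)$ rounds. We say that $\lambda$ is *attainable* for $n$ agents if some mechanism guarantees it with error $o(T)$.

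An agent who uses the scoring rule $s$ then has utility at least $T\lambda\cdot s-\beta(T)(s_m-s_1)$. The mechanism need not know $s$. For example, $(1-\frac1n,0,\dots,0,\frac1n)$ expresses proportionality under every non-negative scoring rule.

**Definition 3.2** ([5]). A rank guarantee $\lambda$ is *feasible* for $n$ agents if every profile admits a lottery over the candidates under which each agent's distribution of ranks dominates $\lambda$.

**Definition 3.3.** A vector $z\in\mathbb R^m$ is *$n$-realizable* if there is a real matrix with at most $n$ rows and with $m$ columns, such that every column sums to zero, and the rows add up to $z$ after each is sorted in non-decreasing order.

**Lemma 1.** *(a) An attainable guarantee is feasible. (b) If $\lambda$ is feasible for $n$ agents and $z$ is $n$-realizable, then $\lambda\cdot z\le0$.*

*Proof.* For (a), repeat one profile $T$ times, and take a limit point of the empirical distributions of the winners. For (b), add zero rows if necessary, and let agent $i$ rank the candidates consistently with row $i$. Under the lottery of Definition 3.2, the expected entry of row $i$ is at least the inner product of $\lambda$ with the sorted row. These expectations sum to zero. ∎

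Part (a) also holds for randomized mechanisms that meet the requirement in expectation. Its converse is Theorem 9.

## 4 Mechanisms

A *word* is a sequence $w\in\{\mathsf P,\mathsf V\}^{\lceil m/n\rceil}$ with at least one $\mathsf P$. Its *pick-and-veto protocol* has one phase per letter. In each phase, the agents act once each, in turn, as long as candidates remain.

- In a $\mathsf P$-phase, an agent moves her best remaining candidate to the shortlist.
- In a $\mathsf V$-phase, an agent discards her worst remaining candidate.

The winner is drawn uniformly from the shortlist.

To describe the resulting guarantee, remove the ranks $1,\dots,m$ in *layers*, one per letter. A $\mathsf P$-layer consists of the highest remaining rank and the $n-1$ lowest ones. A $\mathsf V$-layer consists of the lowest remaining rank and the $n-1$ highest ones. The last layer consists of all the remaining ranks. Let $A_w$ be the union of the $\mathsf P$-layers, and let $\lambda^{w,n}$ be uniform on $A_w$. An *$n$-mixture* is a convex combination of the guarantees $\lambda^{w,n}$.

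**Example 1.** Let $n=3$ and $m=7$. The words $\mathsf{PVV}$, $\mathsf{VPV}$ and $\mathsf{VVP}$ give the sets $\{1,2,7\}$, $\{2,3,5\}$ and $\{3\}$. The first guarantee implies proportionality under every non-negative scoring rule. The last gives every agent a Borda score of $(m-1)/n$, by the exclusion argument used in [11].

**Lemma 2** ([5]). *Under the protocol of $w$, each agent's distribution of ranks dominates $\lambda^{w,n}$. Hence, every $n$-mixture is feasible for $n$ agents.*

*Proof.* The shortlist has size $|A_w|$. Fix an agent and a scoring rule $s$. We show by induction on the number of phases, also allowing sequences with no $\mathsf P$, that the shortlist has total score at least $\sum_{j\in A_w}s_j$. This is clear for one phase. Otherwise, let $s'$ list the sorted scores of the candidates that remain after the first phase. Let $s^*$ be obtained from $s$ by deleting the first layer.

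A $\mathsf V$-phase removes the agent's worst candidate, so $s'\ge s^*$ and induction applies. A $\mathsf P$-phase removes her best candidate, so $s'\le s^*$. By induction, the candidates discarded later then have total score at most $\sum_{j\notin A_w}s_j$, as required. ∎

## 5 Offline Setting

We now bound what any mechanism can guarantee. The number of additional agents is governed by a combinatorial quantity.

A family of subsets of a finite set is *balanced* if its members have non-negative weights such that, for every element, the members that contain it have total weight $1$. Let $\gamma(m)$ be the least integer with the following property: for all positive integers $\ell,p$ with $2\ell\le p\le\min\{3\ell,m\}$, a set of size $p$ has a balanced family of at most $\gamma(m)$ subsets of size $\ell$.

**Theorem 3.** $\gamma(m)=O(\log m/\log\log m)$.

The proof is in Appendix C. Our main result is the following.

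**Theorem 4.** *Let $n\ge3$ and $N\ge n+2\gamma(m)+3$. Every rank guarantee that is feasible for $N$ agents, and hence every one that is attainable for $N$ agents, is dominated by an $n$-mixture.*

The proof describes the inequalities that a mixture must satisfy, and then builds a profile that enforces each of them. The inequalities correspond to curves in a plane with coordinates $(a,b)$. From now on, let $q=n-1\ge2$.

**Definition 5.1.** A *curve* is a polygonal line from $(0,0)$ to an integer point $(K,J)$ with $K+J\le m$, along which both coordinates strictly increase. The *ratio* of a segment is $\Delta a/\Delta b$. We require that the ratio decreases only at vertices with an integer $b$, and increases only at vertices with an integer $a$. A curve is a *zigzag* if all its ratios lie in $[1/q,q]$, and at most one segment has a ratio in $(1/q,q)$.

Assign to each segment of a curve $\Gamma$ positive numbers $f,g$ such that $f/g$ is its ratio. Keep $g$ unchanged at a vertex where the ratio does not increase, and keep $f$ unchanged where it does not decrease. This determines the numbers up to a common factor. Moreover, $g$ is a non-increasing step function of $a$, and $f$ is a non-increasing step function of $b$. Both jump only at integers, and we take them to be right-continuous. Define
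$$z_\Gamma=\bigl(-g(0),\dots,-g(K-1),\,0,\dots,0,\,f(J-1),\dots,f(0)\bigr)\in\mathbb R^m .$$

**Lemma 5.** *If a rank guarantee $\lambda$ is not dominated by an $n$-mixture, then $\lambda\cdot z_\Gamma>0$ for some zigzag $\Gamma$.*

**Lemma 6.** *For every zigzag $\Gamma$, the vector $z_\Gamma$ is a non-negative combination of at most two $(n+2\gamma(m)+3)$-realizable vectors.*

These lemmas are proved in Appendices A and B. For Lemma 5, we view a word as a walk in the plane. The best reward of a walk is a convex function of its starting point, and the singularities of this function lead to the zigzag. For Lemma 6, we build a matrix segment by segment. The segments of ratio $q$ or $1/q$ need only one extra row altogether, and the exceptional segment needs two balanced families.

*Proof of Theorem 4.* If $\lambda$ is feasible for $N$ agents, Lemmas 1(b) and 6 give $\lambda\cdot z_\Gamma\le0$ for every zigzag. Apply Lemma 5. ∎

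**Example 2.** For $n=3$ and $m=7$, the zigzag $(0,0)\to(\frac32,1)\to(3,4)$ gives the vector $(-6,-6,-6,3,3,3,9)$. It is realized by
$$\begin{pmatrix}-2&1&1&1&-2&1&-2\\ 1&-2&1&-2&1&1&-2\\ 1&1&-2&1&-2&-2&4\\ 0&0&0&0&3&0&0\end{pmatrix}.$$

Theorem 4 compares groups of different sizes, but it also gives a comparison within one group. Let $\mathrm{Opt}_N(s)$ be the largest value of $\lambda\cdot s$ over the guarantees that are feasible for $N$ agents, and let $\sigma_n(s)=\max_w\lambda^{w,n}\cdot s$.

**Corollary 7.** *Let $r=2\gamma(m)+3$ and $N\ge r+3$, and let $\lambda$ be feasible for $N$ agents. There is a distribution over words with the following property. If $N-r$ uniformly chosen agents run the protocol of a word drawn from it, then, for every $k$, each of the $N$ agents gets one of her top $k$ candidates with probability at least $(1-r/N)\,\mathrm{top}_k(\lambda)$. Moreover, every non-negative scoring rule $s$ satisfies*
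$$(1-r/N)\,\sigma_{N-r}(s)\le\mathrm{Opt}_N(s)\le\sigma_{N-r}(s).$$

*Proof.* Use the mixture from Theorem 4. Each agent participates with probability $1-r/N$, and then Lemma 2 applies to her. The same argument shows that $(1-r/N)\lambda^{w,N-r}+(r/N)(1,0,\dots,0)$ is feasible for every $w$, which gives the lower bound. The upper bound is Theorem 4. ∎

The value $\sigma_n(s)$ can be computed in polynomial time by dynamic programming. Indeed, a layer depends only on its letter and on the numbers of earlier letters of each kind, and $|A_w|$ depends only on these counts and the last letter.

We next show that the order of the number of additional agents cannot be improved.

**Theorem 8.** *Let $n\ge3$, $m\ge n^3$, and let $r\ge0$ be an integer with $(2r+2)^{r+1}<m^{1/6}$. Then some rank guarantee is feasible for $n+r$ agents and is not dominated by any $n$-mixture.*

*Proof.* The integers $\lceil m/n\rceil$ and $\lceil m/n\rceil+1$ are coprime, so one of them, $k$, has $\gcd(k,m)\le\sqrt m$. Since $m\ge n^3$, we have $n-1\le m/k\le n$, and the reduced denominator of $m/k$ is at least $m^{1/6}$.

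We first show that $\mathrm{top}_k(\lambda^{w,n})\le k/m$ for every $w$. Call the top $k$ ranks high, and the others low. If the last layer contains a low rank, every earlier $\mathsf P$-layer contains at most one high rank. If it contains a high rank, every earlier $\mathsf V$-layer contains at most one low rank.

Suppose that the last layer is entirely low, or is a $\mathsf V$-layer with both kinds of ranks. Then the fraction of high ranks in $A_w$ is at most $1/n\le k/m$. Otherwise, the high ranks make up at least a fraction $1-1/n\ge k/m$ of the complement of $A_w$, which gives the same conclusion.

Now fix a profile of $n+r$ agents, and let $S_i$ be the set of the top $k$ candidates of agent $i$. Let $v=\max_\pi\min_i\pi(S_i)$, where $\pi$ ranges over the lotteries. The uniform lottery shows that $v\ge k/m$. Assume that $v=k/m$. By the minimax theorem, the sets $S_i$ have weights of total $m/k$ that cover every candidate with weight at most $1$. Summing over the candidates shows that each is covered with weight exactly $1$. Choose such weights with minimal support, so that the indicator vectors in the support are linearly independent.

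Suppose that $u$ sets have weight $1$ and $t$ sets have weights in $(0,1)$. A set of weight $1$ is disjoint from the other sets in the support. Each of the remaining $m-uk$ candidates lies in at least two sets, so $t\ge2(n-1-u)$. Together with $u+t\le n+r$, this gives $t\le2r+2$. By Cramer's rule and Hadamard's inequality, the fractional weights have a common denominator of at most $(2r+2)^{r+1}<m^{1/6}$. This is impossible, since all the weights sum to $m/k$.

There are finitely many profiles, so the minimum $v^*$ of $v$ exceeds $k/m$. The guarantee with mass $v^*$ on rank $m-k+1$ and the remaining mass on rank $1$ is feasible, and no $n$-mixture dominates it. ∎

## 6 Online Setting

Knowledge of the future does not enlarge the set of attainable guarantees. The arguments here are standard, and the second is the method of pessimistic estimators, as used for online fair division in [4].

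**Theorem 9.** *Let $\lambda$ be feasible for $n$ agents.*

*(a) A deterministic online mechanism that does not know $T$ guarantees $\lambda$ with error $m(m!)^n$.*

*(b) If $T$ is known, a deterministic online mechanism guarantees $\lambda$ with error $\sqrt{T\ln(nm)/2}$, using $O(nm^2)$ arithmetic operations and exponentials per round.*

*Proof.* (a) For each profile, fix a lottery $\pi$ as in Definition 3.2. At the $t$-th occurrence of this profile, choose a candidate $c$ that won fewer than $t\pi(c)$ of its earlier occurrences. Such a candidate exists, and after $t$ occurrences every $c$ has won fewer than $t\pi(c)+1$ of them. Summing over the bottom $m-k$ candidates of an agent bounds the error by $m$ per profile.

(b) Let $D_{ik}$ be $t\cdot\mathrm{top}_k(\lambda)$ minus the number of the first $t$ rounds won by one of the top $k$ candidates of $i$. Choose the winner that minimizes $\sum_{i,k}e^{\eta D_{ik}}$. Under the lottery of Definition 3.2, the change in $D_{ik}$ has non-positive mean and lies in an interval of length $1$. By Hoeffding's lemma, some winner increases the sum by a factor of at most $e^{\eta^2/8}$. Thus, in the end, $D_{ik}\le\ln(nm)/\eta+\eta T/8$. Take $\eta=\sqrt{8\ln(nm)/T}$. ∎

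Hence, feasibility, offline attainability and online attainability coincide, and the results of Section 5 apply to all three.

## 7 Conclusions and Future Work

For $n\ge3$, mixtures of the pick-and-veto guarantees for $n$ agents dominate every rank guarantee that is attainable for $O(\log m/\log\log m)$ more agents. This order is tight for $m\ge n^3$.

Our constant in Theorem 3 is large, and Theorem 4 gives no upper bound for groups with fewer than $2\gamma(m)+6$ agents. An exact description for three agents remains open. It would also be interesting to determine how much a mechanism gains from knowing a common scoring rule, and which guarantees can be attained online with an error that is independent of $T$ and polynomial in $n$ and $m$.

## References

[1] P. Albano and P. Cannarsa. Propagation of singularities for solutions of nonlinear first order partial differential equations. *Archive for Rational Mechanics and Analysis* 162, 2002.

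[2] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A* 79, 1997.

[3] O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. *Journal de Mathématiques Pures et Appliquées* 76, 1997.

[4] G. Benadè, A. M. Kazachkov, A. D. Procaccia and C.-A. Psomas. How to make envy vanish over time. *EC*, 2018.

[5] A. Bogomolnaia, R. Holzman and H. Moulin. On guarantees, vetoes, and random dictators. *Theoretical Economics* 18, 97–127, 2023. Earlier version: arXiv:2104.02316.

[6] V. Conitzer, R. Freeman and N. Shah. Fair public decision making. *EC*, 2017.

[7] Y. Du and A. Sun. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.

[8] R. Freeman, S. M. Zahedi and V. Conitzer. Fair and efficient social choice in dynamic settings. *IJCAI*, 2017.

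[9] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica* 45, 1977.

[10] N. Hazon, L. Schmerler and N. Teh. Proportional representation in temporal voting with ranked preferences. arXiv:2609.30555, 2026.

[11] I. Kahana and N. Hazon. The leximin approach for a sequence of collective decisions. arXiv preprint, May 2023.

[12] M. Lackner. Perpetual voting: Fairness in long-term decision making. *AAAI*, 2020.

[13] H. Moulin. The proportional veto principle. *Review of Economic Studies* 48, 1981.

[14] D. C. Mueller. Voting by veto. *Journal of Public Economics* 10, 1978.

[15] B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research* 41, 2016.

## Appendix A: Proof of Lemma 5

### A.1 Words and walks

Suppose that no $n$-mixture dominates $\lambda$. By the minimax theorem, some scoring rule $s$ satisfies $\lambda\cdot s>\sigma_n(s)$. Subtracting $\sigma_n(s)$ from every entry gives a non-decreasing vector $z^0$ with
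$$\lambda\cdot z^0>0,\qquad \sum_{j\in A_w}z^0_j\le0\ \text{ for every word }w .$$
It has both positive and negative entries. Let $K_0$ be the number of its negative entries, and let $J_0=m-K_0$.

Consider any non-decreasing $z$ whose first $K_0$ entries are non-positive and whose other entries are non-negative. We encode it by
$$g(a)=-z_{\lfloor a\rfloor+1}\quad(0\le a<K_0),\qquad f(b)=z_{m-\lfloor b\rfloor}\quad(0\le b<J_0).$$
Both functions are $0$ for larger arguments, and keep their value at $0$ for negative arguments. They are non-increasing and right-continuous, and their *jumps* (points of discontinuity) are positive integers. Let $G(a)=\int_a^\infty g$ and $F(b)=\int_b^\infty f$.

Identify the letters with the directions $\mathsf V=(1,q)$ and $\mathsf P=(q,1)$. From $x=(a,b)$, a *$\mathsf V$-move* of length $t>0$ goes to $x+t\mathsf V$ and earns $\int_a^{a+t}g$. A *$\mathsf P$-move* goes to $x+t\mathsf P$ and earns $\int_b^{b+t}f$. A *walk* is a finite sequence of moves. A *unit walk* starts at the origin and has $m$ moves of length $1$, after which nothing can be earned. Let $\mathcal K$ be the polyhedral cone of those $z$ for which every unit walk earns at most $G(0)$.

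We claim that $z^0\in\mathcal K$. The reward of a unit walk, minus $G(0)$, equals
$$\sum\Bigl(f(b)-\int_a^{a+q}g\Bigr),\tag{1}$$
where the sum is over the starting points $(a,b)$ of its $\mathsf P$-moves. A move that ends with $a\le K_0$ and $b\le J_0$ corresponds to a layer. For a $\mathsf P$-move, its term is the sum of $z^0$ over that layer.

Consider the first move that ends with $a\ge K_0$ or $b\ge J_0$. It is optimal to continue with $\mathsf P$ only in the former case, and with $\mathsf V$ only in the latter. If both hold, repeat the letter of this move. The final run of equal letters then starts with $a\le K_0$ and $b\le J_0$. It contributes all the remaining entries to (1) if its letter is $\mathsf P$, and none otherwise. Thus (1) is $0$ or $\sum_{j\in A_w}z^0_j$ for some word $w$, which proves the claim.

The set $\mathcal K\cap\{z_1\ge-1\}$ is a polytope, since $F(0)\le G(0)$ on $\mathcal K$. Fix a vertex $z$ that maximizes $\lambda\cdot z$ and, subject to this, $\sum_jz_j$. Then:

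- $\lambda\cdot z>0$;
- $z$ spans an extreme ray of $\mathcal K$;
- no other point of the polytope is coordinatewise at least $z$.

From now on, $f$ and $g$ encode this $z$. We show that $z$ is the vector of a zigzag.

### A.2 The value function

For $x\in\mathbb R^2$, let $U(x)$ be the supremum of the rewards of the walks from $x$. It is finite, non-negative, and non-increasing in both coordinates.

**Lemma 10.** *The supremum is attained, and $U$ is the maximum of finitely many affine functions.*

*Proof.* The jumps divide the plane into finitely many rectangles. Within a rectangle, the reward depends only on the displacement, so one move of each kind suffices. For a fixed sequence of rectangles, the best reward is therefore the value of a linear program whose right-hand side is affine in $x$. Hence $U$ is attained and has finitely many affine pieces. It remains to prove convexity.

Let $\widehat U(x)$ be the infimum of $\sum_i\theta_iU(x_i)$ over the finite convex combinations $x=\sum_i\theta_ix_i$. Fix such a combination, with $x=(a,b)$ and $x_i=(a_i,b_i)$, and fix $t>0$. Let $\varphi(\tau)=\sum_i\theta_i\max\{a_i,\tau\}$. Choose $c$ with $\varphi(c)=a+t$, and let $t_i=\max\{c-a_i,0\}$, so that $\sum_i\theta_it_i=t$. Since $\varphi(\tau)\ge\tau$ and $g$ is non-increasing,
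$$\sum_i\theta_i\int_{a_i}^{a_i+t_i}g=\int_{-\infty}^c g(\tau)\varphi'(\tau)\,d\tau\ge\int_{-\infty}^c g(\varphi(\tau))\varphi'(\tau)\,d\tau=\int_a^{a+t}g .$$
Making a $\mathsf V$-move of length $t_i$ from each $x_i$ shows that $\widehat U(x)\ge\int_a^{a+t}g+\widehat U(x+t\mathsf V)$. The analogous inequality holds for $\mathsf P$. As $\widehat U\ge0$, it bounds the reward of every walk. Thus $\widehat U\ge U$, so $U=\widehat U$ is convex. ∎

Let $\Lambda(x)=-\partial U(x)$ be the negated subdifferential. It is a polygon, possibly degenerate, in the non-negative quadrant. We use two standard properties of a maximum of finitely many affine functions. For every direction $d$ and all small $t>0$, the set $\Lambda(x+td)$ consists of the minimizers of $y\cdot d$ over $\Lambda(x)$, and $U(x)-U(x+td)$ is $t$ times the minimum.

It follows that every $y\in\Lambda(a,b)$ satisfies
$$y\cdot\mathsf V\ge g(a),\qquad y\cdot\mathsf P\ge f(b).\tag{2}$$
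Call $y$ *$\mathsf V$-tight* or *$\mathsf P$-tight* at $x=(a,b)$ if the respective inequality is an equality. We call $x$:

- a *$\mathsf V$-point* if $\Lambda(x)$ has a $\mathsf V$-tight element;
- a *$\mathsf V$-ridge* if $\Lambda(x)$ has two distinct $\mathsf V$-tight elements;
- a *pure $\mathsf V$-point* if it is a $\mathsf V$-point and not a $\mathsf P$-point.

The terms for $\mathsf P$ are analogous. A point from which an optimal walk proceeds in direction $\mathsf V$ is a $\mathsf V$-point, and likewise for $\mathsf P$. A point with $U(x)=0$ is both. Thus every point is a $\mathsf V$-point or a $\mathsf P$-point.

We record two consequences, which also hold with the letters exchanged.

**Persistence.** Suppose that $y$ is $\mathsf V$-tight at $x$, and $g$ is constant on $[a,a+t)$. Then $U(x)=tg(a)+U(x+t\mathsf V)$ and $y\in\Lambda(x+t\mathsf V)$. Indeed, the subgradient inequality gives one direction of the equality, and the move gives the other. So the same affine function supports $U$ at both points.

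**Tightness.** Suppose that $\Lambda(x+td)=\{y\}$ for small $t>0$, and $f,g$ have the same values at $x+td$ as at $x$. Then $y$ is $\mathsf V$-tight or $\mathsf P$-tight at $x$. By (2), it is a coordinatewise minimal element of $\Lambda(x)$.

We say that $(a',b')$ is *southeast* of $(a,b)$, and that $(a,b)$ is *northwest* of $(a',b')$, if $a'\ge a$ and $b'\le b$. We add "strictly" if both inequalities are strict.

**Lemma 11.** *Let $x$ be a $\mathsf P$-point, and let $x'\ne x$ be a $\mathsf V$-point southeast of it. Then neither point is pure, $x$ is not a $\mathsf P$-ridge, and $x'$ is not a $\mathsf V$-ridge. In particular, every point southeast of a $\mathsf P$-point is a $\mathsf P$-point.*

*Proof.* Let $y$ be $\mathsf P$-tight at $x=(a,b)$, let $y'$ be $\mathsf V$-tight at $x'=(a',b')$, and let $\delta=y'-y$. By (2),
$$\delta\cdot\mathsf V\le g(a')-g(a)\le0,\qquad\delta\cdot\mathsf P\ge f(b')-f(b)\ge0 .$$
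We also have
$$(q^2-1)\delta_1=q\,\delta\cdot\mathsf P-\delta\cdot\mathsf V,\qquad (q^2-1)\delta_2=q\,\delta\cdot\mathsf V-\delta\cdot\mathsf P.\tag{3}$$
If $\delta\ne0$, then $\delta_1>0>\delta_2$, so $\delta\cdot(x'-x)>0$. This contradicts the monotonicity of the subdifferential. Hence $y=y'$ for every choice of $y$ and $y'$, which excludes both ridges. Moreover, $g(a)=g(a')$ and $f(b)=f(b')$, so $y$ is tight in both senses at both points. ∎

Call $x$ *split* if $\Lambda(x)$ has two elements that are incomparable in the coordinatewise order.

**Lemma 12.** *We have $U(0,0)=G(0)$, and the origin is split.*

*Proof.* By persistence, some move of length $1$ is optimal from each integer point. Thus some unit walk is optimal, and $U(0,0)\le G(0)$. A long $\mathsf V$-move shows that $U(a,b)\ge G(a)$ everywhere.

Assume that $\Lambda(0,0)$ is a single point. Then $U$ and $G$ are both affine near the origin, so they coincide there. For a small $\varepsilon>0$, let $\tilde g(a)=(1-\varepsilon)g(a)+\varepsilon g(a+1)$ for $a\ge0$. A unit walk earns under $(f,\tilde g)$ what its translate by $(\varepsilon,0)$ earns under $(f,g)$. This is at most $U(\varepsilon,0)=G(\varepsilon)=\int_0^\infty\tilde g$. Thus $(f,\tilde g)$ encodes a point of our polytope. Since $\tilde g\le g$ and $\tilde g\ne g$, this contradicts the choice of $z$.

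Hence $\Lambda(0,0)$ has two vertices. As $f$ and $g$ are constant near $0$, both are minimal by the tightness property, so they are incomparable. ∎

**Lemma 13.** *Every split point $x=(a,b)$ is a ridge, a fork or a terminal, where:*

- *$x$ is a* fork *if, for small $t>0$, the point $x+t\mathsf V$ is a pure $\mathsf V$-point and $x+t\mathsf P$ is a pure $\mathsf P$-point;*
- *$x$ is a* terminal *if $a$ is a jump of $g$, $b$ is a jump of $f$, no $\mathsf P$-point is strictly northwest of $x$, and no $\mathsf V$-point is strictly southeast of $x$.*

*Proof.* Suppose that $\Lambda(x)$ has no least element. For a small $\varepsilon>0$, the directions $(1,\varepsilon)$ and $(\varepsilon,1)$ have unique and distinct minimizers, both of which are tight. If $x$ is not a ridge, one is the only $\mathsf V$-tight element and the other is the only $\mathsf P$-tight element. Then $x$ is a fork.

Suppose instead that $\Lambda(x)$ has a least element $y^0$, and let $d=(\varepsilon,-1)$. As $x$ is split, every $y\in\Lambda(x+td)$ differs from $y^0$, for small $\varepsilon$ and $t$. Thus $y\cdot\mathsf V>g(a)$ and $y\cdot\mathsf P>f(b)$. Since $g(a+t\varepsilon)=g(a)$, the point $x+td$ is a pure $\mathsf P$-point. Hence $f(b-t)>f(b)$, and $b$ is a jump. Every point strictly southeast of $x$ is southeast of $x+td$ for small $t$, so it is not a $\mathsf V$-point by Lemma 11. The direction $(-1,\varepsilon)$ gives the other two requirements. ∎

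### A.3 Constructing the curve

We build $\Gamma$ from the origin, moving from one split point to the next.

**At a terminal,** stop.

**At a $\mathsf P$-ridge** $(a,b)$, we have $f(b)>0$, because two distinct non-negative vectors are $\mathsf P$-tight. Move in direction $\mathsf P$ to the next jump of $f$. By persistence, the points on the way are $\mathsf P$-ridges and the endpoint is split. At a $\mathsf V$-ridge, move in direction $\mathsf V$ to the next jump of $g$. We call these *ridge segments*.

**At a fork** $e=(a_e,b_e)$, let $x_{\mathsf V}$ be the first $\mathsf P$-point on the ray $\{e+t\mathsf V:t>0\}$. It exists: $U$ eventually vanishes on the ray, and if $x+t\mathsf V$ is a $\mathsf P$-point for arbitrarily small $t>0$, then so is $x$.

The first coordinate $k$ of $x_{\mathsf V}$ is a jump of $g$. Otherwise, the pure $\mathsf V$-points just before $x_{\mathsf V}$ show that the maximum of $y\cdot\mathsf V$ over $\Lambda(x_{\mathsf V})$ is $g(k)$. By (2), these points then have the same set $\Lambda$ as $x_{\mathsf V}$. As $f$ is non-increasing, $x_{\mathsf V}$ would not be a $\mathsf P$-point.

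Symmetrically, let $x_{\mathsf P}$ be the first $\mathsf V$-point on the ray $\{e+t\mathsf P:t>0\}$. Its second coordinate $j$ is a jump of $f$. Let $W$ be the closed wedge between the two rays. We add a *fork segment* as follows.

*Case 1: $W$ contains a point $(k',j')$ such that $k'\in(a_e,k]$ is a jump of $g$ and $j'\in(b_e,j]$ is a jump of $f$.* Move straight to this point and stop.

*Case 2: there is no such point.* Then $(k,j)\notin W$. By symmetry, assume that the second coordinate of $x_{\mathsf V}$ is less than $j$. Let $I=W\cap\{a=k\}$. This is a vertical segment with top $x_{\mathsf V}$, whose bottom lies strictly between $e$ and $x_{\mathsf P}$. Its closed range of heights contains no jump of $f$, so $f$ has a constant value $f_0$ around it.

Let $g_0$ be the value of $g$ just before $k$. Approaching the ends of $I$ along the two rays, we obtain $y^+$ in $\Lambda$ at the top and $y^-$ in $\Lambda$ at the bottom, with
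$$y^+\cdot\mathsf V=g_0<y^-\cdot\mathsf V,\qquad y^-\cdot\mathsf P=f_0<y^+\cdot\mathsf P .$$
By (3), $y^+_2\ne y^-_2$. Thus the piecewise affine function $U(k,\cdot)$ is not differentiable at some $x\in I$, possibly an endpoint. For a small $\varepsilon>0$, the directions $(\varepsilon,1)$ and $(\varepsilon,-1)$ have unique and distinct minimizers over $\Lambda(x)$. Both are tight, so $x$ is split. If $x\ne x_{\mathsf V}$, the points $x+t(\varepsilon,\pm1)$ are southeast of $x_{\mathsf V}$ for small $t$. They are $\mathsf P$-points by Lemma 11, so $x$ is a $\mathsf P$-ridge. Move straight from $e$ to $x$, and if $x\ne x_{\mathsf V}$, continue along this ridge.

Every segment ends at a new jump of $f$ or $g$, so the construction stops. All the ratios lie in $[1/q,q]$. When a segment ends at a jump of $g$ as described above, either it has direction $\mathsf V$ or the next segment has direction $\mathsf P$. The symmetric statement holds for $f$. Hence the ratio increases only at jumps of $g$, and decreases only at jumps of $f$. The last point $(K,J)$ consists of a jump of $g$ and a jump of $f$. In particular, $\Gamma$ is a curve.

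**Lemma 14.** *Let $x$ be an interior point of a $\mathsf P$-move of an optimal walk from the origin. The part of $\Gamma$ strictly southeast of $x$ has direction $\mathsf P$ and does not contain $(K,J)$. Symmetrically, for a $\mathsf V$-move, the part strictly northwest of $x$ has direction $\mathsf V$ and does not contain $(K,J)$.*

*Proof.* Since $x=(a,b)$ is a $\mathsf P$-point, this part contains no terminal, and by Lemma 11 it contains no $\mathsf V$-ridge. It is relatively open in $\Gamma$. It thus suffices to show that it contains no interior point $x'=(a',b')$ of a fork segment.

Assume otherwise, and use the notation above. Then $a<a'\le k$ and $b>b'>b_e$. If $x$ were on or above the line through $e$ with direction $\mathsf V$, it would be northwest of a pure $\mathsf V$-point between $e$ and $x_{\mathsf V}$, which is impossible. As $x$ is strictly northwest of $x'\in W$, it lies in the interior of $W$.

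Let $x''$ be the point at which the walk enters the interior of $W$. No move from $e$ does so, and there are two possibilities. If $x''$ lies on the $\mathsf V$-ray, the walk leaves it in direction $\mathsf P$, so $x''$ is at or beyond $x_{\mathsf V}$. If it lies on the $\mathsf P$-ray, the walk leaves it in direction $\mathsf V$, so $x''$ is at or beyond $x_{\mathsf P}$. Since $x'\in W$, $a'\le k$ and $b'\le j$, both $x_{\mathsf V}$ and $x_{\mathsf P}$ have first coordinate at least $a'$. This contradicts $a<a'$. ∎

### A.4 Completing the proof

Let $\hat f,\hat g$ encode $z_\Gamma$, and let $\hat F,\hat G$ be their tail integrals. We have $\hat F(b)=\hat G(a)$ on $\Gamma$. Let $\Phi(a,b)=\max\{\hat F(b),\hat G(a)\}$. We compare the decrease of $\Phi$ along a unit walk with its reward under $(\hat f,\hat g)$, ignoring finitely many moments.

- While $\hat F=\hat G$, the two rates are equal.
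- While $\hat G>\hat F$, the walk is strictly above $\Gamma$. For a $\mathsf V$-move, both rates are $\hat g(a)$. For a $\mathsf P$-move, $\Phi$ decreases at rate $q\hat g(a)$, and the reward rate is $\hat f(b)$. Taking $(a,b')\in\Gamma$, we get $\hat f(b)\le\hat f(b')\le q\hat g(a)$.
- The case $\hat F>\hat G$ is symmetric.

So every unit walk earns at most $\Phi(0,0)=\hat G(0)$. This bound uses only the fact that the ratios lie in $[1/q,q]$.

Now consider a unit walk whose constraint is tight for $z$. It is optimal by Lemma 12. During its $\mathsf P$-moves above $\Gamma$, Lemma 14 shows that $\Gamma$ has direction $\mathsf P$ all the way from first coordinate $a$ to second coordinate $b$. Thus $\hat f(b)=q\hat g(a)$. The symmetric equality holds for its $\mathsf V$-moves below $\Gamma$. Therefore, its constraint is also tight for $z_\Gamma$.

The jumps of $\hat f,\hat g$ are among those of $f,g$. It follows that $z\pm\varepsilon z_\Gamma\in\mathcal K$ for small $\varepsilon$. Since $z$ spans an extreme ray, $z=z_\Gamma$ after scaling.

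Finally, merge consecutive segments of equal ratio, and suppose that $h$ segments remain. Exactly one of $f,g$ jumps at each interior vertex, so the two functions are described by $h+1$ positive values. Keep the jumps fixed and vary these values. Impose $F(0)=G(0)$, and preserve the quotient $f/g$ on each segment of ratio $q$ or $1/q$.

If two segments have other ratios, these are at most $h-1$ linear equations, so the solutions form a space of dimension at least $2$. For a solution close to $z$, the curve defined by $F=G$ crosses the jumps in the same order, because $\Gamma$ crosses them one at a time before its end. Its ratios thus lie in $[1/q,q]$, and the solution is in $\mathcal K$ by the bound above. This contradicts extremality. Hence $\Gamma$ is a zigzag, and $\lambda\cdot z_\Gamma>0$. ∎

## Appendix B: Proof of Lemma 6

### B.1 A normal form

Exchanging the coordinates of a curve replaces $z_\Gamma$ by its negation in reverse order. This *reflection* preserves realizability, by negating the matrix.

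Merge consecutive segments of equal ratio. Call the segment with ratio in $(1/q,q)$ *free*; if there is none, call the first segment free. The segments before it are *outer*, and those after it are *inner*. The outer segments have integer endpoints. Indeed, they start from the origin, a segment of direction $\mathsf P$ ends at an integer $b$, and a segment of direction $\mathsf V$ ends at an integer $a$.

We reduce to curves with a designated free segment that satisfy the following conditions.

1. The free segment has ratio $\rho\in[1,q+2]$.
2. The inner segments, if any, have directions $\mathsf V,\mathsf P,\mathsf V,\dots$
3. The outer segments have integer endpoints. Either they all have direction $\mathsf P$ or $\mathsf V$ and $\rho\le q$, or the last has ratio $1$, the others have direction $\mathsf P$ or $\mathsf V$, and $\rho\ge q$.

If the free segment is last, a reflection suffices. Otherwise, reflect if necessary so that it is followed by direction $\mathsf V$. It remains to treat the case $\rho<1$.

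Let these two segments be $(a_0,b_0)\to(a,j)\to(k,b_1)$, and let $\ell=j-b_0$. The numbers $a_0,b_0,j,k$ are integers. We move the middle vertex horizontally, with $g=1$ on the two segments. Their values of $f$ are $(a-a_0)/\ell$ and $(k-a)/(b_1-j)$, and all the other values are fixed multiples of these or of $1$. Thus $z_\Gamma$ is an affine function of $a$ between the following two positions.

*On the left,* stop when the two segments are collinear. They form one free segment of ratio in $[1/q,1]$, which is last or is followed by direction $\mathsf P$. Its reflection has the required form.

*On the right,* if $k-a_0\le q\ell$, stop at $a=k$. All the later values vanish, and we obtain a zigzag whose free segment is last. If $k-a_0>q\ell$, stop at $a=a_0+\ell$. The first segment now has ratio $1$ and integer endpoints, and we declare it outer. The second becomes free. With $a$ denoting the original position, the reciprocal of its ratio satisfies
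$$q\le\frac{q(k-a)}{k-a_0-\ell}\le\frac{q^2}{q-1}\le q+2 .$$
Its reflection has the required form.

Hence it suffices to realize the vector $z$ of a curve that satisfies conditions 1–3.

### B.2 Extending a matrix

We process the segments from last to first. At the vertex $(a,b)$, we hold a matrix whose sorted rows add up to $(z_{\lfloor a\rfloor+1},\dots,z_{m-\lfloor b\rfloor})$. Every row $i$ has a lower bound $l_i$ and an upper bound $h_i$ on its entries, and its *width* is $h_i-l_i$. We may *cut* a row into proportional copies that sum to it, scaling the bounds accordingly. We may also add a zero row.

Consider the segment from $(a',b')$ to $(a,b)$, with values $f,g$. Suppose that $b$ is an integer and $\sum_il_i=-g$, and let $\theta=a-\lfloor a\rfloor$. Suppose also that every column sums to zero, except that, if $\theta>0$, one column $R$ sums to $-\theta g$. Let
$$\ell=b-\lfloor b'\rfloor,\qquad p=\ell+\lfloor a\rfloor-\lfloor a'\rfloor .$$
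An *extension* has three steps.

1. Append $p$ new columns, in which row $i$ has the entry $l_i$.
2. Choose weights $\omega_i\ge(h_i-l_i)/g$ with $\sum_i\omega_i=1+f/g$.
3. For each row of positive weight, select $\ell$ columns in which its entry is $l_i$. Raise these entries to its new upper bound, $l_i+\omega_ig$.

Every sorted row gains $p-\ell$ copies of $l_i$ at the bottom, and $\ell$ copies of its new upper bound at the top. The new upper bounds sum to $f$, so the sorted rows add up to the required vector at $(a',b')$. A new column sums to zero exactly when the rows that select it have total weight $1$. For $R$, the required total weight is $\theta$.

The *mirrored* extension exchanges the coordinates, exchanges $f$ and $g$, and negates the matrix. After either extension, the lower bounds sum to $-g$ and the upper bounds sum to $f$. We use a direct extension for the preceding segment if it shares the value $g$, and a mirrored one if it shares $f$.

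### B.3 Inner segments

Before processing each inner segment and the free segment, we maintain the following invariant or its mirror image.

> There are $q$ *plain* rows of width $g/q$, and two more rows $X,Y$. The widths of $X$ and $Y$ sum to $g/q$, and are at most $\theta g$ and $(1-\theta)g$, respectively. If $\theta>0$, every entry of $R$ equals a bound of its row, and the entry of $X$ is its lower bound.

At the endpoint $(K,J)$, we have $\theta=0$, and we start with $m-K-J$ zero columns. Give $X$ the bounds $[0,0]$, and give the other $n$ rows the bounds $[-g/n,\ g/(nq)]$. Use the mirror image if the last segment has direction $\mathsf V$.

Consider an inner segment of direction $\mathsf P$; direction $\mathsf V$ is mirrored. Here $a'$ is an integer. Let $\theta'=b'-\lfloor b'\rfloor$ and $E=\theta+q\theta'$. The equation $a-a'=q(\ell-\theta')$ gives $p=n\ell-E$. Hence $E$ is an integer in $\{0,\dots,q\}$.

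Give weight $1$ to each plain row, $\theta$ to $X$, and $1-\theta$ to $Y$. Divide the new columns into $n$ blocks of size $\ell-1$, one column $R'$, and $q-E$ single columns. Each plain row selects its own block, and $X$ and $Y$ share the last block. In addition:

- $X$ selects $R$, if $\theta>0$;
- $Y$ and $E$ of the plain rows select $R'$;
- each other plain row selects its own single column.

Every column now sums to zero, except that $R'$ sums to $(E-\theta)g=\theta'f$.

We check the mirrored invariant, with $f=qg$ in place of $g$. The plain rows have width $f/q$, and the widths of $X$ and $Y$ sum to $f/q$. If $E=0$, then $\theta=\theta'=0$ and we are done. If $E\ge1$, exchange the names of $X$ and $Y$. The new $X$ is at its upper bound in $R'$, and has width $(1-\theta)g\le(E-\theta)g=\theta'f$. The new $Y$ has width $\theta g\le(q-E+\theta)g=(1-\theta')f$.

### B.4 The free segment

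By condition 2, this is a direct extension. The point $(a',b')$ is an integer point, so $p+\theta=(1+\rho)\ell$ and $p\ge2\ell$. Let $u=\lfloor p/\ell\rfloor-2$, which lies between $0$ and $n$. Give $u$ of the rows weight $1$ and disjoint blocks of $\ell$ new columns. There remain $p'$ new columns, with $2\ell\le p'<3\ell$.

Take a balanced family of at most $\gamma(m)$ sets of size $\ell$ on these $p'$ columns, and multiply its weights by $1-\theta$. If $\theta>0$, take another on these columns together with $R$, and multiply its weights by $\theta$. These sets cover each of the $p'$ columns with weight $1$, and cover $R$ with weight $\theta$. Their total weight is $(p'+\theta)/\ell\in[2,3)$.

We now assign the remaining rows to these sets. Their total width is at most $ng/q\le3g/2$. Call a row *blocked* if $\theta>0$ and its entry in $R$ is not its lower bound. Since $R$ sums to $-\theta g$ and the lower bounds sum to $-g$, the blocked rows have total width at most $(1-\theta)g$.

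Place the sets consecutively on a line, as intervals of length $g$ times their weight, starting with those that avoid $R$. Place the rows on the same line, as intervals of length equal to their width, starting with the blocked rows. All the rows fit, and the blocked rows meet only sets that avoid $R$. Cut the rows at the boundaries between sets. Assign rows of width zero to any set, and give a new zero row to each set that has no row. This adds at most $2\gamma(m)$ rows. Divide the weight of each set among its rows so that $\omega_ig$ is at least the width of row $i$, and perform the extension. All the columns now sum to zero.

The first $u$ rows now have width $g$, and the other rows have total width less than $3g$. With at most two more cuts, we partition the rows into $\lceil1+\rho\rceil$ groups, each of total width at most $g=\min\{f,g\}$. The number of rows is at least $n$ and at most $n+2\gamma(m)+3$.

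### B.5 Outer segments

Consider a direct extension over a segment with integer endpoints and integer ratio $c$, so that $p=(1+c)\ell$. Suppose that the rows form $1+c$ non-empty groups, each of total width at most $g$. Give each group total weight $1$ and its own block of $\ell$ new columns. The columns then sum to zero, and each group has width $g=\min\{f,g\}$. No row is added.

If the last outer segment has ratio $1$, then $\rho\ge q\ge2$, and it shares the value $f=\rho g$ with the free segment. Merge the groups from Section B.4 into two, as evenly as possible. Each has width at most $\bigl\lceil\lceil1+\rho\rceil/2\bigr\rceil g\le\rho g$. So the mirrored extension applies with $c=1$.

Before each other outer segment, we have at most $n$ groups, whose widths are at most both values of the segment just processed. Refine them into exactly $n$ non-empty groups. Apply the direct extension with $c=q$ for direction $\mathsf P$, and the mirrored one for direction $\mathsf V$. At the origin, we obtain a matrix that realizes $z$. ∎

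## Appendix C: Proof of Theorem 3

Let $D\ge2$ be the least power of two with $D^D\ge m$. Then $D=O(\log m/\log\log m)$. We will divide the ground set into $O(D)$ parts, and construct a random union of parts that has size $\ell$ and contains all the elements with equal probability. The next lemma allows us to correct the size without changing the probabilities.

**Lemma 15.** *Let $h\le m$ be a power of two, and let $c\in\mathbb Z_h$. There are residues $c_1,\dots,c_{2D}\in\mathbb Z_h$ and a random vector $x\in\{-4,\dots,4\}^{2D}$ with mean zero, such that $\sum_ix_ic_i=c$ always.*

*Proof.* Let $H$ be the Sylvester Hadamard matrix of order $D$, indexed from $0$. Its entries are $\pm1$, and $H^{\top}H=DI$. For $0\le t,k<D$, take the residues $D^tc$ and $\sum_tH_{kt}D^tc$, with respective coordinate vectors $e_t$ and $e'_k$. Put $e_D=0$, and define
$$u_k=\sum_tH_{kt}e_t-e'_k,\qquad v_t=\sum_kH_{kt}e'_k-e_{t+1}.$$
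These vectors have entries in $\{0,\pm1\}$. Each combines the residues to zero, because $H^\top H=DI$ and $h$ divides $D^D$. Moreover, $\sum_kH_{kt}u_k+v_t=De_t-e_{t+1}$, and hence
$$e_0=\sum_{t=0}^{D-1}D^{-t-1}\Bigl(\sum_kH_{kt}u_k+v_t\Bigr).$$
The absolute values of the coefficients sum to at most $(D+1)/(D-1)\le3$. Thus some random vector $\xi$, with values among $0$, $\pm u_k$ and $\pm v_t$, has mean $e_0/3$. Take $x=e_0-3\xi$. ∎

Now let $2\ell\le p\le\min\{3\ell,m\}$. Put $\alpha=\ell/p\in[\frac13,\frac12]$ and $L=64D+1$. If $p<3L$, use the $p$ cyclic intervals of length $\ell$. Otherwise, let $h$ be the power of two with $3Lh\le p<6Lh$.

Apply Lemma 15 twice, with the targets $\ell$ and $\ell-p$. For each of the $4D$ residues $c_i$, create eight *pairs* of parts. Each pair has a positive part of size $c_i\bmod h$ and a negative part of size $(-c_i)\bmod h$. Also create one special part of size $p\bmod h$. Parts may be empty. These $L$ *light* parts have total size less than $Lh\le p/3$, and this total is congruent to $p$ modulo $h$. Divide the rest of the ground set into fewer than $6L$ *heavy* parts of size $h$.

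Choose a random set as follows.

1. Include the special part with probability $\alpha$. If it is included, draw $x$ for the target $\ell-p$. Otherwise, draw $x$ for the target $\ell$. Set the coefficients for the other target to zero.
2. For each residue $c_i$, select $|x_i|$ of its eight pairs uniformly at random. From each selected pair, include only the part with the sign of $x_i$. Since $x_i$ has mean zero, each part of a given pair is included in this way with the same probability $\pi_i\le1/4$.
3. Include each unselected pair as a whole with probability $(\alpha-\pi_i)/(1-2\pi_i)$, which lies in $[0,1]$.

Every light part is now included with probability $\alpha$. The size of the set is congruent to $\ell$ modulo $h$, and is at most $p/3\le\ell$. The heavy parts have total size at least $2p/3$, so we can complete the set to size exactly $\ell$ with uniformly chosen heavy parts. All the heavy parts are included with the same probability. Since the expected size is $\alpha p$, this probability is also $\alpha$.

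Dividing the probabilities of the possible sets by $\alpha$ gives a balanced family of sets of size $\ell$. Its indicator vectors are constant on each part, so they span a space of dimension at most $7L$. By Carathéodory's theorem for cones, at most $7L$ of these sets suffice. Thus $\gamma(m)\le7(64D+1)=O(\log m/\log\log m)$. ∎
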